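# A Wild Bootstrap for Lipschitz V-statistics of Any Degeneracy at the Optimal τ-Mixing Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much temporal dependence the wild bootstrap for degenerate $V$-statistics can tolerate. Chwialkowski, Sejdinovic and Gretton proved its consistency for one-degenerate Lipschitz cores with a positive definite second component, assuming $\sum r^2\sqrt{\tau(r)}<\infty$. We show that $\sum\tau(r)<\infty$ is enough, and that positive definiteness and the moment conditions on the core can be dropped. More generally, for any $(d-1)$-degenerate Lipschitz core on a complete separable metric space, the normalized statistic has a limit law, and the wild bootstrap reproduces it, whenever $\sum r^{d/2-1}\tau(r)<\infty$. This rate is optimal for every $d\ge2$: each rate for which the series diverges admits a bounded real-valued counterexample. The proof rests on a first-moment inequality for canonical $V$-statistics that needs no series expansion of the core.

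## 1 Introduction

Kernel tests of homogeneity [12] and independence [13] use $V$-statistics that are degenerate under the null hypothesis. For a time series, their null distribution depends on the whole serial structure of the data, and permutations do not reproduce it. The dependent wild bootstrap of Shao [21] deals with this by attaching slowly varying random multipliers to the observations.

Leucht and Neumann [16] studied this bootstrap for $\tau$-dependent data and positive definite Lipschitz cores of two arguments. They obtain the limit law under $\sum\sqrt{\tau(r)}<\infty$, and bootstrap consistency under $\sum r^2\sqrt{\tau(r)}<\infty$. Under the latter condition, Chwialkowski, Sejdinovic and Gretton [4, Theorem 1] treat one-degenerate cores of any number of arguments, provided the second component is positive definite. Leucht [15] allows indefinite cores of two Euclidean arguments and uses a model-based bootstrap. She assumes more than two moments of the core and $\sum r\,\tau(r)^\delta<\infty$ for some $\delta\in(0,1)$, with a coefficient that involves only three future observations. If $\tau(r)$ is of order $r^{-\kappa}$, these results need $\kappa>2$ for a limit law and $\kappa>6$ for the wild bootstrap.

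Other notions of dependence have also been considered. Under near epoch dependence, Dehling, Sharipov and Wendler [8] justify a block bootstrap for positive definite cores. Diz-Castro, Febrero-Bande and González-Manteiga [9] recently justified a wild bootstrap for the Hilbert–Schmidt Independence Criterion (HSIC) on Polish spaces in a similar framework. Both papers write the statistic as a squared norm in a Hilbert space. Limit theorems for higher order statistics under classical mixing conditions appear in [1, 10].

A general Lipschitz core need not be a squared norm, and the rates above leave open what the problem actually requires. Our main result answers this for every order of degeneracy. If the first $d-1$ Hoeffding components and the mean vanish, the condition
$$\sum_{r\ge1}r^{d/2-1}\tau(r)<\infty \tag{1}$$
gives both a limit law and conditional consistency of the wild bootstrap. No weaker condition on the rate does so. The case $d=2$ is the setting of [4], where $\kappa>6$ is replaced by $\kappa>1$.

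Section 2 fixes the definitions, and Section 3 states the theorems. Section 4 applies them to kernel tests. Section 5 constructs the process showing that (1) is optimal. The proofs, with credit for the techniques they use, are in the appendices.

## 2 Background

We need a measure of dependence, a class of statistics, and a class of multipliers.

**$\tau$-mixing.** Let $(\mathcal Z,\varrho)$ be a complete separable metric space. Its powers carry the sum metric. Throughout, $\{Z_t\}_{t\in\mathbb Z}$ is a stationary process in $\mathcal Z$ with marginal law $P$, with $\mathbb E\varrho(Z_0,z)<\infty$ for some $z$, and $\mathcal F_t=\sigma(Z_s:s\le t)$. Following [5], put
$$\tau(\mathcal M,X)=\mathbb E\sup_{g\ 1\text{-Lipschitz}}\Big|\int g\,dP_{X|\mathcal M}-\int g\,dP_X\Big|,$$
$$\tau(r)=\sup_{l\ge1}\frac1l\sup_{r\le i_1\le\dots\le i_l}\tau\big(\mathcal F_0,(Z_{i_1},\dots,Z_{i_l})\big),\qquad r\ge1.$$
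We set $\tau(0)=\iint\varrho\,dP\,dP$. The sequence $\tau(r)$, $r\ge0$, is non-increasing.

We use the following *coupling property* ([6]; [5, Lemma 5.3]). Let $U$ be uniform on $[0,1]$ and independent of $\mathcal M\vee\sigma(X)$. Then there is an $\mathcal M\vee\sigma(X,U)$-measurable copy $X^*$ of $X$, independent of $\mathcal M$, whose mean distance from $X$ is $\tau(\mathcal M,X)$. No copy independent of $\mathcal M$ has a smaller mean distance.

**$V$-statistics.** Write $N=\{1,\dots,n\}$, $[m]=\{1,\dots,m\}$ and $Z_i=(Z_{i_1},\dots,Z_{i_m})$. As in [4], a symmetric function $h:\mathcal Z^m\to\mathbb R$ is called a *core*, and
$$V_n(h)=n^{-m}\sum_{i\in N^m}h(Z_i).$$

Let $P_a$ integrate the $a$-th argument of a function against $P$. A function $f$ is *canonical* if $P_af=0$ for every $a$, and $f^\circ=\prod_a(\mathrm{Id}-P_a)f$ is its canonical projection. Put $g_c=P_{c+1}\cdots P_mh$ and $h_c=g_c^\circ$, viewed as functions of $c$ arguments. The Hoeffding decomposition is
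$$h(z)=\sum_{J\subset[m]}h_{|J|}(z_J). \tag{2}$$
The core is *$(d-1)$-degenerate* if $g_{d-1}=0$, or equivalently $h_0=\dots=h_{d-1}=0$. If $h$ is Lipschitz, so are all $g_c$ and $h_c$.

**Bootstrapped $V$-statistic.** Fix $2\le d\le m$. Given multipliers $W_t=W_{t,n}$, let $\bar W=n^{-1}\sum_tW_t$ and $\tilde W_t=W_t-\bar W$. Define
$$B_{1,n}(h)=n^{-m}\sum_{i\in N^m}W_{i_1}\cdots W_{i_d}\,h(Z_i),\qquad B_{2,n}(h)=n^{-m}\sum_{i\in N^m}\tilde W_{i_1}\cdots\tilde W_{i_d}\,h(Z_i).$$
For $d=2$ these are the statistics of [4]. The symbol $B_n$ stands for either one.

*Bootstrap assumption.* The multipliers are independent of $\{Z_t\}$ and satisfy:

- (W1) $\sup_{t,n}\mathbb E|W_t|^p<\infty$ for some $p>2$ with $p\ge d$.
- (W2) $\max_{t<n}\mathbb E(W_{t+1}-W_t)^2\to0$.
- (W3) $n^{-2}\sum_{s,t}|\mathbb EW_sW_t|\to0$, and $n^{-1}\sum_tW_t^2\to1$ in probability.

For $d=2$, the multipliers of [4, 16] satisfy this assumption (Appendix A). For every $d$, it holds for the stationary Gaussian autoregression with
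$$\mathbb EW_t=0,\qquad \mathbb EW_sW_t=e^{-|s-t|/l_n},\qquad l_n\to\infty,\quad l_n=o(n). \tag{3}$$

## 3 Asymptotics of wild bootstrapped $V$-statistics

This section describes the behaviour of the statistics under the null hypothesis, under the alternative, and beyond the range of (1). The bootstrap assumption is in force throughout. For $\alpha\in(0,1)$, let $q_n$ be the $(1-\alpha)$-quantile of $\binom md n^{d/2}B_n(h)$ given the data.

**Theorem 1.** *Let $2\le d\le m$, let $h$ be a Lipschitz, $(d-1)$-degenerate core, and assume (1). There is a random variable $V$ with the following properties.*

1. *$n^{d/2}V_n(h)$ converges weakly to $V$.*
2. *The conditional law of $\binom md n^{d/2}B_n(h)$ given the data converges to the law of $V$ in the Prokhorov metric, in probability.*
3. *If $V$ is not almost surely constant, then it has a density, the convergence in part 2 also holds in the Kolmogorov metric, and $\mathbb P(n^{d/2}V_n(h)>q_n)\to\alpha$.*

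The variable $V$ is a limit of polynomials of degree $d$ in Gaussian variables. The binomial factor is needed because only one of the $\binom md$ copies of $h_d$ in (2) carries all $d$ multipliers. Theorem 1 of [4] should also be read with this factor when $m>2$.

Power requires no rate of mixing at all. The corresponding results of [4], which are stated in mean square, assume $\tau(r)=o(r^{-4})$.

**Theorem 2.** *Let $h$ be any Lipschitz core, and suppose $\tau(r)\to0$. Then $V_n(h)\to h_0$ and $B_n(h)\to0$ in probability. If $h_0>0$, then $\mathbb P(n^{d/2}V_n(h)>q_n)\to1$.*

Condition (1) cannot be relaxed, even by a slowly varying factor that makes the series diverge.

**Theorem 3.** *Let $d\ge2$, and let $\theta(r)$ be non-increasing and tend to zero, with $\sum r^{d/2-1}\theta(r)=\infty$. There exist a bounded real stationary process with $\tau(r)\le\theta(r)$ for all $r\ge1$, and a bounded Lipschitz canonical core $h$ of $d$ arguments, such that*
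$$|n^{d/2}V_n(h)|\to\infty\quad\text{in probability}.$$
*For $d=2$ the core is positive definite. With the multipliers (3) and any sufficiently slowly diverging $l_n$, the probability $\mathbb P(n^{d/2}V_n(h)>q_n)$ tends to $1$ for even $d$ and to $1/2$ for odd $d$.*

Thus Theorem 1 holds for all processes with $\tau\le\theta$ if and only if $\sum r^{d/2-1}\theta(r)<\infty$. This is a statement about the rate. Particular processes may behave well without it.

Theorems 1 and 2 justify the following test.

- Compute $n^{d/2}V_n(h)$.
- Evaluate $q_n$ by simulating $\binom md n^{d/2}B_n(h)$ with fresh multipliers.
- Reject when the statistic is larger than $q_n$.

## 4 Applications to Kernel Tests

Every core covered by Theorem 1 of [4], including the HSIC core with bounded Lipschitz kernels, is now covered under $\sum\tau(r)<\infty$. We describe two settings that also use the larger class of cores. In both, $Z_t=(X_t,Y_t)$ has marginals $P_x$ and $P_y$ on a common space, and the null hypothesis is $P_x=P_y$.

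### 4.1 Wild Bootstrap For MMD

For a symmetric function $k$, the empirical Maximum Mean Discrepancy (MMD) has the core
$$h(z_1,z_2)=k(x_1,x_2)+k(y_1,y_2)-k(x_1,y_2)-k(x_2,y_1).$$

**Proposition 1.** *Let $k$ be symmetric and Lipschitz, and let $\sum\tau(r)<\infty$. Under the null hypothesis, the conclusions of Theorem 1 hold with $d=2$. Whenever $h_0>0$, the power tends to one.*

*Proof.* The core is Lipschitz. If $P_x=P_y$, its terms cancel in pairs when $z_2$ is integrated out. Apply Theorems 1 and 2. ∎

The function $k$ may be unbounded, so the energy distance, with $k(x,y)=-|x-y|$, needs only first moments. The statement about the null also covers indefinite similarities, such as $e^{-\varrho(x,y)^2}$ for an arbitrary metric.

The summability condition is optimal already for MMD. Take $X_t$ and $k$ to be the process and core of Section 5, with $d=2$ and rate $\theta/2$, and put $Y_t=-X_t$. Then $P_x=P_y$, the pair satisfies $\tau\le\theta$, and the MMD statistic is four times the divergent statistic of Theorem 3.

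### 4.2 Wild Bootstrap For $L^d$ Distances

Mean embeddings can also be compared in other norms [20]. For even $d$ and a probability measure $\nu$, consider
$$h(z_1,\dots,z_d)=\int\prod_{a=1}^d\big(k(x_a,v)-k(y_a,v)\big)\,\nu(dv).$$
Then $V_n(h)$ is the $d$-th power of the $L^d(\nu)$ distance between the empirical embeddings.

**Proposition 2.** *Let $k$ be a bounded Lipschitz kernel, and assume (1). Under the null hypothesis, the conclusions of Theorem 1 hold. If the embeddings of $P_x$ and $P_y$ differ in $L^d(\nu)$, the power tends to one.*

*Proof.* The core is Lipschitz. Under the null each factor has mean zero, so the core is canonical. In general, $h_0$ is the $d$-th power of the distance between the population embeddings. Apply Theorems 1 and 2. ∎

## 5 An Example Beyond the Threshold

The process in Theorem 3 stores increasingly persistent signals in increasingly fine digits of one real number. Given $\theta$, put
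$$T_k=1+\#\{r\ge1:\theta(r)\ge4^{1-k}\},\qquad k\ge1.$$
Appendix B.4 shows that $\sum_k4^{-k}T_k^{d/2}=\infty$. We can therefore partition the positive integers into finite sets $\mathcal K_1,\mathcal K_2,\dots$ with
$$\sum_{k\in\mathcal K_j}4^{-k}(2T_k/\pi)^{d/2}\ge j. \tag{4}$$
Take independent standard normal variables $\epsilon^j_t$, and define
$$\sigma_{k,t}=\operatorname{sign}(\epsilon^j_t+\dots+\epsilon^j_{t-T_k+1})\quad(k\in\mathcal K_j),\qquad Z_t=\sum_{k\ge1}4^{-k}\sigma_{k,t}.$$

The values of $Z_t$ lie in a Cantor set, on which the $k$-th digit $s_k(z)\in\{-1,1\}$ is well defined. Extend $s_k$ to $\mathbb R$, linearly across the gaps and by constants outside $[-1/3,1/3]$. The core is
$$h(z_1,\dots,z_d)=\sum_{k\ge1}4^{-k}s_k(z_1)\cdots s_k(z_d).$$
Digit $k$ adds at most $2\cdot4^{-k}$ to $\tau(r)$, and only for $r<T_k$. Its contribution to the normalized statistic has order $4^{-k}T_k^{d/2}$. This balance produces the exponent in (1).

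## A Relation between the bootstrap assumptions

The multipliers of [4, 16] are row-wise stationary and centred, with unit variance and bounded moments of some order $p>2$. Their lag-one correlation tends to one. Their own $\tau$-coefficients are at most $C\zeta^{r/l_n}$, where $\zeta\in(0,1)$, $l_n\to\infty$ and $l_n=o(n)$. Conditions (W1), for $d=2$, and (W2) follow at once.

For (W3), let $\chi$ be truncation to $[-M,M]$. Both $\chi$ and $\chi^2$ are bounded and Lipschitz. The lag-$r$ autocovariances of $\chi(W_t)$ and $\chi(W_t)^2$ are therefore at most $C_M\zeta^{r/l_n}$ in absolute value. The average of this bound over all pairs $(s,t)$ is $O(l_n/n)$. As $M\to\infty$, both $\|W_t-\chi(W_t)\|_2$ and $\|W_t^2-\chi(W_t)^2\|_1$ tend to zero, uniformly in $t$ and $n$. This gives (W3).

In general, (W3) implies $\mathbb E\bar W^2\to0$. Hence $\tilde W$ satisfies (W1)–(W3) whenever $W$ does. It is thus enough to prove Theorems 1 and 2 for $B_{1,n}$.

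## B Proofs

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $|\cdot|$ for a Hilbert space norm. For $\varepsilon\in[0,\infty]$ and $n\le\infty$, let
$$\Theta_{c,n}(\varepsilon)=\sum_{0\le r<n}(r+1)^{c/2-1}\min\{\tau(r),\varepsilon\}.$$

### B.1 A first-moment inequality

**Theorem 4.** *Let $c\ge2$, and let $p_1,\dots,p_c\in(2,\infty]$ satisfy $\sum_a1/p_a\le1$. Let the family of weights $(W^a_t)_{a\in[c],t\in N}$ be independent of $\{Z_t\}$, with $\|W^a_t\|_{p_a}\le1$. Let $f:\mathcal Z^c\to\mathbb R$ be $1$-Lipschitz, and let $e_a:\mathcal Z\to[0,\infty]$ be Borel functions with $|f(z)|\le e_a(z_a)$ for all $a$ and $z$. Then*
$$\mathbb E\Big|\sum_{i\in N^c}W^1_{i_1}\cdots W^c_{i_c}\,f^\circ(Z_i)\Big|\le Cn^{c/2}\prod_{a=1}^c\Theta_{c,n}\Big(\int e_a\,dP\Big)^{1/c}.$$

The choice $e_a\equiv\infty$ is allowed, and the weights may depend on each other arbitrarily. In this subsection, $C$ depends only on $c$ and the $p_a$.

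The proof cuts each index tuple at a gap and makes the two sides independent by coupling. Coupling errors are estimated in $L^1$, and cancellation is exploited in $L^2$. The Lipschitz bound can be used only once for the whole product of factors, so each spatial scale $u>0$ is tracked separately until the end.

**Boxes.** We use a Whitney-type decomposition of the index set. Let $I\subset N$ be an interval of length $\ell$, and let $A$ be a set of at most $c$ coordinates. Starting from its left end, cut $I$ into *level-$k$ blocks* of length $2^k$. The last block may be shorter.

Call $i\in I^A$ *$k$-connected* if the level-$k$ blocks it meets are consecutive. A $k$-connected tuple is $(k+1)$-connected, and every tuple is $k$-connected once $2^k\ge\ell$. At most $C\ell$ tuples are $0$-connected. Any other tuple has a unique level $k$, with $2^k<\ell$, such that it is $(k+1)$-connected but not $k$-connected.

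Having level $k$ depends only on the level-$k$ blocks containing the coordinates. The tuples of level $k$ therefore form a disjoint union of *boxes* $\prod_{a\in A}I_a$, where each $I_a$ is a level-$k$ block. The blocks of one box lie in a window of length $2c\,2^k$, so there are at most $C\ell2^{-k}$ boxes of level $k$.

Each box skips a block between two blocks that it uses. Its *cut point* $t_*$ is the last time before the first skipped block. This splits $A$ into nonempty sets $A_-$ and $A_+$, with
$$I_a\subset(-\infty,t_*]\quad(a\in A_-),\qquad I_a\subset J:=\{t_*+2^k+1,\dots,t_*+2c\,2^k\}\quad(a\in A_+).$$
The cut points at level $k$ are congruent modulo $2^k$, and each belongs to at most $C$ boxes.

**Couplings.** Put $K=\lfloor\log_2n\rfloor$ and $r_k=2^k-1$. Levels range over $0\le k\le K$. We use two kinds of optimal coupling.

- For each box, $Z_J^*$ is a copy of $(Z_t)_{t\in J}$ independent of $\mathcal F_{t_*}$.
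- For each $t$ and $k\ge1$, $Z_t^{(k)}$ is a copy of $Z_t$ independent of $\mathcal F_{t-r_k}$. We take $Z_t^{(0)}$ to be a copy independent of the whole process.

Each coupling uses its own uniform variable, independent of everything else. By stationarity, the joint laws can be taken to depend only on $k$, up to translation. Define
$$\gamma_k(u)=\max\Big\{\mathbb P\big(\varrho(Z_0,Z_0^{(k)})>u\big),\ \frac1{|J|}\sum_{t\in J}\mathbb P\big(\varrho(Z_t,Z_t^*)>u\big)\Big\}.$$
Then $\gamma_k\le1$ and $\int_0^\infty\gamma_k\le2\tau(r_k)$. Put
$$\gamma_{a,k}(u)=\min\{\gamma_k(u),\,2P(e_a>u)\},\qquad R_a(u)=\Big(\sum_{k=0}^K2^{kc/2}\gamma_{a,k}(u)\Big)^{1/c}.$$
Monotonicity of $\tau$ gives
$$\int_0^\infty R_a(u)^c\,du\le C\,\Theta_{c,n}\Big(\int e_a\,dP\Big). \tag{5}$$
We also have
$$\sum_k2^{ks/2}\gamma_{a,k}(u)\le CR_a(u)^s,\qquad1\le s\le c. \tag{6}$$
Indeed, the terms with $2^{k/2}\le R_a$ are bounded by a geometric series, because $\gamma_{a,k}\le1$. The other terms sum to at most $R_a^{s-c}R_a^c$.

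**Profiles.** For $A\subset[c]$ and $x,y\in\mathcal Z^A$, let
$$\varrho_A(x,y)=\min_{a\in A}\ \min\big\{\varrho(x_a,y_a),\ \max(e_a(x_a),e_a(y_a))\big\},\qquad \Delta f(x,y)=\int f\,d\bigotimes_{a\in A}(\delta_{x_a}-\delta_{y_a}).$$
Below, $\psi$ and $\phi$ denote bounded nonnegative Borel functions on $(0,\infty)$.

**Definition 1.** A *test function* on $A$ is a bounded, Borel, canonical function from $\mathcal Z^A$ to a separable Hilbert space. It has *modulus* $\psi$ if
$$|\Delta f(x,y)|\le\int_0^{\varrho_A(x,y)}\psi(u)\,du\quad\text{for all }x,y.$$
A *form* on $A$ is a finite sum $T(f)=\sum_j\lambda_jf(\zeta_j)$, with real constants $\lambda_j$ and random points $\zeta_j\in\mathcal Z^A$. It has *square profile* $\phi$ if $\|T(f)\|_2\le\int\phi\psi$ for every $\psi$ and every test function with modulus $\psi$.

A form is a random signed measure, so forms on disjoint sets of coordinates have a tensor product.

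**Definition 2.** An *elementary form* on $A$ is a product $\lambda D\otimes H$ in which:

- $D(f)=\Delta f(\xi,\eta)$ for random points $\xi,\eta\in\mathcal Z^{A'}$, where $A'\subset A$;
- $H$ is a form on $A\setminus A'$, independent of $(\xi,\eta)$, with a square profile $\phi$.

Its *cost* is the function $|\lambda|\,\mathbb P(\varrho_{A'}(\xi,\eta)>u)\,\phi(u)$. Either $D$ or $H$ may be absent, and its factor in the cost is then $1$.

A form $T$ has *profile* $\phi$ if there are finitely many elementary forms $T_j$, with costs summing to at most $\phi$, such that $\mathbb E|T(f)|\le\sum_j\mathbb E|T_j(f)|$ for all real test functions $f$.

A square profile is a profile. Profiles add when forms are added, whatever the dependence between the forms.

**Lemma 1.** *Let $T$ and $T'$ be independent forms on disjoint sets $A$ and $A'$.*

*(a) If they have square profiles $\phi$ and $\phi'$, then $T\otimes T'$ has square profile $\phi\phi'$.*

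*(b) The same holds for profiles.*

*(c) If $T$ has profile $\phi$, then $\mathbb E|T(f)|\le\int\phi\psi$ for each real test function with modulus $\psi$.*

*Proof.* (a) Let $f$ have modulus $\psi$. Regard $g(x)=T'(f(x,\cdot))$ as an element of the Hilbert space of square integrable functions of the random points of $T'$. By Fubini's theorem, $g$ is a test function on $A$.

For fixed $x,y\in\mathcal Z^A$, the mixed difference of $f$ in the coordinates $A$ is a test function on $A'$ with modulus $\psi(u)1\{u<\varrho_A(x,y)\}$. Hence $g$ has modulus $\phi'\psi$. Applying the square profile of $T$ to $g$ proves the claim.

(b) Take the dominating families $(T_j)$ and $(T'_l)$ independent of each other and of $T,T'$. Conditioning on one factor at a time gives
$$\mathbb E|(T\otimes T')(f)|\le\sum_{j,l}\mathbb E|(T_j\otimes T'_l)(f)|.$$
The product of two independent mixed differences is a mixed difference, and the probabilities in their costs multiply. By (a), the square profiles also multiply. So $T_j\otimes T'_l$ is elementary, and its cost is the product of the two costs.

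(c) It suffices to consider an elementary form. Given $(\xi,\eta)$, the function to which $H$ is applied has modulus $\psi(u)1\{u<\varrho_{A'}(\xi,\eta)\}$, with $A'$ as in Definition 2. Use the square profile of $H$, and then take expectations. ∎

We next find a square profile for a single sum. The argument combines a dyadic martingale decomposition, in the tradition of [17, 19], with a projective covariance bound in the spirit of [7]. As in real interpolation, we begin with an estimate of restricted type.

Write $E_{t,k}=\mathbb E[\,\cdot\mid\mathcal F_{t-r_k}]$ for $k\le K$, and $E_{t,K+1}=0$. For an array $Y=(Y_{t,k})$ of Hilbert-valued variables, put
$$\mathcal S(Y)=\sum_{t\in I}\sum_{k=0}^K(E_{t,k}-E_{t,k+1})Y_{t,k}.$$

**Lemma 2.** *If $|Y_{t,k}|\le1$ for all $t$ and $k$, then*
$$\|\mathcal S(Y)\|_2^2\le C\sum_{t,k}2^k\,\mathbb P(Y_{t,k}\ne0).$$

*Proof.* Put $\mu_k=2^k\sum_t\mathbb P(Y_{t,k}\ne0)$ and $\mu=\sum_k\mu_k$. The variable $X_t=\sum_k(E_{t,k}-E_{t,k+1})Y_{t,k}$ is $\mathcal F_t$-measurable, and
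$$E_{t,k}X_t=\sum_{j\ge k}(E_{t,j}-E_{t,j+1})Y_{t,j}.$$
For $q\in\{4/3,2,4\}$, Minkowski's inequality gives
$$y_{q,k}:=\Big(2^k\sum_t\|E_{t,k}X_t\|_q^q\Big)^{1/q}\le2\sum_{j\ge k}2^{(k-j)/q}\mu_j^{1/q}.$$
By Young's convolution inequality,
$$\sum_ky_{q,k}^q\le C\mu. \tag{7}$$

For a level-$k$ block $I'$, let $S_{I'}=\sum_{t\in I'}X_t$. Decompose
$$X_t=\sum_{j<k}(E_{t,j}-E_{t,j+1})X_t+E_{t,k}X_t.$$
Since $r_{j+1}=r_j+2^j$, the $j$-th terms are martingale differences along each residue class of $t$ modulo $2^j$. Burkholder's inequality for Hilbert-valued martingale differences [3] gives $\|\sum\xi_i\|_4\le3(\sum\|\xi_i\|_4^2)^{1/2}$. Apply it on each class, and use the triangle inequality for the terms $E_{t,k}X_t$. With Hölder's inequality, this yields
$$\|S_{I'}\|_4\le C\sum_{j\le k}2^{j/2+k/4}\Big(\sum_{t\in I'}\|E_{t,j}X_t\|_4^4\Big)^{1/4}.$$
Summing over the level-$k$ blocks, we obtain
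$$\Big(\sum_{I'}\|S_{I'}\|_4^4\Big)^{1/4}\le C\sum_{j\le k}2^{(j+k)/4}y_{4,j}. \tag{8}$$

Now expand $\|\sum_tX_t\|_2^2$ and divide the pairs of indices into boxes. The $0$-connected pairs contribute at most $3y_{2,0}^2\le C\mu$. For a box $I'\times I''$ of level $k$, with $I'$ the earlier block, $S_{I'}$ is $\mathcal F_{t-r_k}$-measurable for every $t\in I''$. Hence
$$|\mathbb E\langle S_{I'},S_{I''}\rangle|\le\|S_{I'}\|_4\sum_{t\in I''}\|E_{t,k}X_t\|_{4/3}.$$
Each block occurs in a bounded number of boxes. By Hölder's inequality and (8), level $k$ contributes at most
$$C\Big(\sum_{I'}\|S_{I'}\|_4^4\Big)^{1/4}\Big(2^{k/3}\sum_t\|E_{t,k}X_t\|_{4/3}^{4/3}\Big)^{3/4}\le C\sum_{j\le k}2^{(j-k)/4}y_{4,j}\,y_{4/3,k}.$$
By the inequalities of Young and Hölder, and by (7), the sum over $k$ is at most $C\mu^{1/4}\mu^{3/4}$. ∎

**Lemma 3.** *Let $w_t$ be fixed real numbers, and let $[w]_p=(\ell^{-1}\sum_{t\in I}|w_t|^p)^{1/p}$, with the maximum for $p=\infty$. The form $g\mapsto\sum_{t\in I}w_tg(Z_t)$ on $\{a\}$ has square profile $C\sqrt\ell\,[w]_{p_a}R_a$.*

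*Proof.* Let $g$ be a test function with modulus $\psi$, and set $Y_{t,k}=w_t(g(Z_t)-g(Z_t^{(k)}))$. Both $E_{t,k}$ and $E_{t,k+1}$ annihilate $g(Z_t^{(k)})$. The sum over $k$ therefore telescopes, and $\mathcal S(Y)=\sum_tw_tg(Z_t)$.

By the modulus bound, there are variables $\Xi_{t,k}$ with $|\Xi_{t,k}|\le1$ such that
$$Y_{t,k}=\int_0^\infty\!\!\int_0^\infty\Xi_{t,k}\,1\{|w_t|>v\}\,1\{\varrho_{\{a\}}(Z_t,Z_t^{(k)})>u\}\,\psi(u)\,du\,dv.$$
The event in the second indicator has probability at most $\gamma_{a,k}(u)$. Minkowski's integral inequality and Lemma 2 give
$$\|\mathcal S(Y)\|_2\le C\int_0^\infty\#\{t\in I:|w_t|>v\}^{1/2}\,dv\int_0^\infty\Big(\sum_k2^k\gamma_{a,k}(u)\Big)^{1/2}\psi(u)\,du.$$
For finite $p_a$, the count is at most $\ell\min\{1,([w]_{p_a}/v)^{p_a}\}$. Since $p_a>2$, the first integral is at most $C\sqrt\ell\,[w]_{p_a}$. The same bound is immediate for $p_a=\infty$. Apply (6) with $s=2$ to the second integral. ∎

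**Lemma 4.** *Let $A\subset[c]$ have $s\ge1$ elements, and put $1/p_A=\sum_{a\in A}1/p_a$. For each fixed value of the weights, the form*
$$T_{A,I}(f)=\sum_{i\in I^A}\prod_{a\in A}W^a_{i_a}\,f(Z_i)$$
*has a profile $\phi$, depending measurably on the weights, such that*
$$\|\phi(u)\|_{p_A}\le C\ell^{s/2}\prod_{a\in A}R_a(u)\quad\text{for all }u>0. \tag{9}$$
*The norm is taken over the weights. For $s=1$, $\phi$ is a square profile.*

*Proof.* We use induction on $s$, for all intervals and all admissible weights at once. The case $s=1$ is Lemma 3, since $\|[W^a]_{p_a}\|_{p_a}\le1$.

Let $s\ge2$. Note that $p_A\ge1$, and that $\|\prod_{a\in A}W^a_{i_a}\|_{p_A}\le1$ by Hölder's inequality. In each box, replace $Z_{i_a}$ by $Z^*_{i_a}$ for $a\in A_+$. This writes $T_{A,I}$ as the sum of the $0$-connected terms, the replacement errors and the modified boxes. We bound a profile of each part. The profiles are explicit, so their measurability is clear.

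*The $0$-connected terms.* Let the coordinates of $\eta$ be fresh independent variables with law $P$. Since $f$ is canonical, $f(Z_i)=\mathbb E[\Delta f(Z_i,\eta)\mid Z_i]$. By Jensen's inequality, the form $f\mapsto f(Z_i)$ has profile
$$\mathbb P(\varrho_A(Z_i,\eta)>u)\le\min_{a\in A}\gamma_{a,0}(u).$$
These terms together have a profile of norm at most $C\ell\min_a\gamma_{a,0}(u)$.

*The replacement errors.* Make the replacements one coordinate at a time. The step at $b\in A_+$ is a difference of two values of $f$. Their $b$-th arguments are $Z_{i_b}$ and $Z^*_{i_b}$. Their other arguments agree, and each has law $P$.

Let $\xi$ be the first list of arguments. Put $\eta_b=Z^*_{i_b}$, and let the other $\eta_a$ be fresh independent variables with law $P$. Because $f$ is canonical, the step equals the conditional mean of $\Delta f(\xi,\eta)$ given $(\xi,\eta_b)$. It therefore has profile
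$$\min\Big\{\mathbb P\big(\varrho(Z_{i_b},Z^*_{i_b})>u\big),\ \min_{a\in A}2P(e_a>u)\Big\}.$$
Summing with the weights, over $b$ and over a box of level $k$, gives norm at most $C2^{ks}\min_a\gamma_{a,k}(u)$.

Since $2^k<\ell$ and $s\ge2$, the first two parts together have a profile of norm at most
$$C\sum_{2^k<\ell}\ell\,2^{k(s-1)}\min_a\gamma_{a,k}\le C\ell^{s/2}\min_a\sum_k2^{ks/2}\gamma_{a,k}\le C\ell^{s/2}\prod_{a\in A}R_a.$$
The last step uses (6).

*The modified boxes.* For fixed weights, a modified box of level $k$ is a product $T_-\otimes T_+^*$ of independent forms on $A_-$ and $A_+$. Each factor has the law of a form covered by the induction hypothesis. The relevant interval lies in $I$ and has length at most $2c\,2^k$, and the weights are $W^a_t1\{t\in I_a\}$. By Lemma 1 and Hölder's inequality, each modified box $\beta$ has a profile $\phi_\beta$ with
$$\|\phi_\beta(u)\|_{p_A}\le C2^{ks/2}\prod_{a\in A}R_a(u). \tag{10}$$
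If $s\ge3$, then $\sum_{2^k<\ell}\ell2^{-k}2^{ks/2}\le C\ell^{s/2}$, and adding the profiles proves (9).

If $s=2$, adding them would lose a logarithm, so we use orthogonality. In this case each $\phi_\beta$ is a square profile, by Lemma 1(a). Divide the boxes of level $k$ into at most $C$ classes, so that cut points within a class are at least $2c\,2^k$ apart.

For a box in a given class, let $\mathcal G$ be generated by $\mathcal F_{t_*}$ and the uniform variables of the earlier boxes of that class. The earlier modified boxes and the factor $T_-$ are $\mathcal G$-measurable. The vector $Z_J^*$ is independent of $\mathcal G$. Since $f$ is canonical, $(T_-\otimes T_+^*)(f)$ has conditional mean zero given $\mathcal G$.

The modified boxes of a class are thus orthogonal in $L^2$. By Minkowski's inequality, their sum has square profile $(\sum_\beta\phi_\beta^2)^{1/2}$. Put $\vartheta=\min\{2,p_A\}$. This exceeds $1$, because both exponents $p_a$ exceed $2$. By (10),
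$$\Big\|\Big(\sum_\beta\phi_\beta^2\Big)^{1/2}\Big\|_{p_A}\le\Big(\sum_\beta\|\phi_\beta\|_{p_A}^\vartheta\Big)^{1/\vartheta}\le C(\ell2^{-k})^{1/\vartheta}\,2^k\prod_{a\in A}R_a.$$
The sum over the classes and over $2^k<\ell$ is at most $C\ell\prod_aR_a$. This proves (9). ∎

*Proof of Theorem 4.* Suppose first that $f$ is bounded. Then $f^\circ$ is a test function, and
$$|\Delta f^\circ|=|\Delta f|\le2^c\varrho_{[c]}.$$
So $f^\circ$ has the constant modulus $2^c$. Condition on the weights and apply Lemma 1(c) and Lemma 4. The expectation in the theorem is at most
$$Cn^{c/2}\int_0^\infty\prod_{a=1}^cR_a(u)\,du.$$
Hölder's inequality and (5) give the stated bound.

For general $f$, the truncations to $[-M,M]$ satisfy the same hypotheses. Their canonical projections converge pointwise to $f^\circ$, by dominated convergence. Fatou's lemma completes the proof. ∎

### B.2 Proof of Theorem 1

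If $\tau(r)\to0$, the process is ergodic. Indeed, the covariance between the indicator of an event in $\mathcal F_0$ and a bounded Lipschitz function of $(Z_{r+1},\dots,Z_{r+l})$ tends to zero as $r\to\infty$. Bounded Lipschitz functions of finitely many coordinates are dense in $L^2$, so the shift is mixing.

Condition (1) implies $\sum\tau(r)<\infty$. For a bounded, centred, Lipschitz function $\varphi$,
$$\|\mathbb E[\varphi(Z_r)\mid\mathcal F_0]\|_1\le C\tau(r). \tag{11}$$
There is therefore a centred Gaussian family $G(\varphi)$, indexed by such functions, with
$$\mathbb E\,G(\varphi)G(\varphi')=\sum_{r\in\mathbb Z}\mathbb E\,\varphi(Z_0)\varphi'(Z_r).$$

Let $W'$ be a copy of the multipliers, independent of $W$ and the data. Deducing conditional convergence from two such replicates is a standard device; see [2].

**Lemma 5.** *Let $\varphi$ be a finite vector of bounded, centred, Lipschitz functions, and put $\omega_t=(1,W_t,W_t')$. Then $n^{-1/2}\sum_t\omega_t\otimes\varphi(Z_t)$ converges weakly to three independent copies of $G(\varphi)$.*

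*Proof.* We use a martingale approximation of Gordin's type [11]. Write $X_t=\varphi(Z_t)$, $E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$ and $\Pi_s=E_s-E_{s-1}$. For fixed $b\ge1$,
$$X_t=\sum_{j=0}^{b-1}\Pi_{t-j}X_t+E_{t-b}X_t.$$
By (11), $|\mathbb E\langle E_{-b}X_0,E_{r-b}X_r\rangle|\le C\tau(r+b)$ for $r\ge0$. Hence
$$\Big\|n^{-1/2}\sum_t\omega_t\otimes E_{t-b}X_t\Big\|_2^2\le C\sum_{r\ge b}\tau(r).$$

For fixed $j$, the sums $\sum_t\omega_t\otimes\Pi_{t-j}X_t$ and $\sum_s\omega_s\otimes\Pi_sX_{s+j}$ differ by $2j$ boundary terms and by
$$\sum_{s=1}^{n-j}(\omega_{s+j}-\omega_s)\otimes\Pi_sX_{s+j}.$$
The last sum has orthogonal terms, so its $L^2$ norm is $o(\sqrt n)$ by (W2). Put $D_s=\sum_{j<b}\Pi_sX_{s+j}$. We have shown that
$$\limsup_n\Big\|n^{-1/2}\sum_t\omega_t\otimes(X_t-D_t)\Big\|_2^2\le C\sum_{r\ge b}\tau(r), \tag{12}$$
with $C$ independent of $b$.

The $D_s$ are bounded, stationary, ergodic martingale differences. Let $\Sigma_b$ be their covariance matrix. The first coordinate of (12) shows that $\Sigma_b$ tends to the covariance of $G(\varphi)$ as $b\to\infty$.

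We claim that, for fixed $b$,
$$n^{-1}\sum_s\omega_s\omega_s^\top\otimes D_sD_s^\top\to\mathrm{Id}_3\otimes\Sigma_b\quad\text{in probability}. \tag{13}$$
First, (W1) and (W3) give $n^{-1}\sum_s\omega_s\omega_s^\top\to\mathrm{Id}_3$. For the mixed entry, note that $n^{-1}\sum_sW_sW_s'$ has second moment $n^{-2}\sum_{s,t}(\mathbb EW_sW_t)^2$.

It remains to show that the average in (13) tends to zero when $D_sD_s^\top$ is replaced by $D_sD_s^\top-\Sigma_b$. Cut $N$ into blocks of a fixed length $M$, and freeze $\omega_s$ at its first value in each block. By (W1) and (W2), the error tends to zero in $L^1$. The frozen average has $L^1$ norm at most
$$C\,\Big\|M^{-1}\sum_{s=1}^M(D_sD_s^\top-\Sigma_b)\Big\|_1+o(1).$$
The first term tends to zero as $M\to\infty$, by the ergodic theorem. This proves (13).

The variables $n^{-1/2}\omega_s\otimes D_s$ are martingale differences for the filtration $\sigma(W,W')\vee\mathcal F_s$. By (W1), $n^{-1}\mathbb E\max_s|\omega_s|^2\to0$. McLeish's theorem [18] says that a martingale difference array with $\mathbb E\max_s\xi_{n,s}^2\to0$, and with $\sum_s\xi_{n,s}^2$ tending in probability to a constant $\sigma^2$, has row sums converging weakly to $\mathcal N(0,\sigma^2)$.

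Apply this to linear combinations, using (13). The limit is $\mathcal N(0,\mathrm{Id}_3\otimes\Sigma_b)$. Finally, let $b\to\infty$ and use (12). ∎

We next approximate $h_d$ by finite sums of products while controlling the Lipschitz constant. Leucht [15] does this with wavelets in Euclidean space. We use McShane's extension formula, which works in any metric space.

**Lemma 6.** *For each $\varepsilon>0$ there is a finite linear combination $h^\varepsilon$ of products $\varphi_1(z_1)\cdots\varphi_d(z_d)$, with bounded, centred, Lipschitz factors, such that*
$$\sup_n\ n^{-d/2}\,\mathbb E\Big|\sum_{i\in N^d}W_{i_1}\cdots W_{i_d}\,(h_d-h^\varepsilon)(Z_i)\Big|\le\delta(\varepsilon).$$
*Here $\delta(\varepsilon)\to0$ as $\varepsilon\to0$. The same bound holds with $W\equiv1$.*

*Proof.* By scaling, assume that $g^{(0)}=g_d$ is $1$-Lipschitz. By separability and dominated convergence, there is a finite set $F$ with $\int\varrho(z,F)\,dP\le\varepsilon$. For $a=1,\dots,d$, define
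$$g^{(a)}(z)=\min_{x\in F}\big\{g^{(a-1)}(z_1,\dots,z_{a-1},x,z_{a+1},\dots,z_d)+\varrho(z_a,x)\big\}.$$
Each $g^{(a)}$ is $1$-Lipschitz, and $0\le g^{(a)}-g^{(a-1)}\le2\varrho(z_a,F)$.

Fix $x_0\in F$, and let $v(z)=(\varrho(z,x)-\varrho(z,x_0))_{x\in F}$. This map is bounded and $2$-Lipschitz for the maximum norm. We have
$$g^{(d)}(z)=\sum_a\varrho(z_a,x_0)+\Psi(v(z_1),\dots,v(z_d)),$$
where
$$\Psi(v_1,\dots,v_d)=\min_{x\in F^d}\Big\{g_d(x)+\sum_av_a(x_a)\Big\}.$$
The function $\Psi$ is $1$-Lipschitz for the norm $\sum_a|v_a|_\infty$. Mollify it, and then approximate in $C^1$ on a cube containing the range of $(v,\dots,v)$. This gives a polynomial $Q$ that is $2$-Lipschitz and within $\varepsilon$ of $\Psi$ on the cube.

Let $h^\varepsilon$ be the canonical projection of $Q(v(z_1),\dots,v(z_d))$. It has the required form. Since $d\ge2$, the projection annihilates $\sum_a\varrho(z_a,x_0)$. So $h_d-h^\varepsilon$ is the sum of the projections of the $d$ functions $g^{(a-1)}-g^{(a)}$ and of $(\Psi-Q)(v(z_1),\dots,v(z_d))$.

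Each of these $d+1$ functions is $6$-Lipschitz. Each is bounded in absolute value by a function of one coordinate whose mean is at most $2\varepsilon$. Theorem 4, with all $p_a=p$ and rescaled weights, gives the claim with
$$\delta(\varepsilon)=C\,\Theta_{d,\infty}(\varepsilon)^{1/d}\,\Theta_{d,\infty}(\infty)^{1-1/d}.$$
This tends to zero by (1) and dominated convergence. ∎

*Proof of Theorem 1.* We first reduce to $h_d$. By (2),
$$B_{1,n}(h)=\sum_{J\subset[m]}\bar W^{\,|[d]\setminus J|}\,U_J,\qquad U_J=n^{-|J|}\sum_{i\in N^J}\prod_{a\in J\cap[d]}W_{i_a}\,h_{|J|}(Z_i). \tag{14}$$
Setting $W\equiv1$ gives the corresponding formula for $V_n(h)$.

For $|J|=c\ge2$, apply Theorem 4 to $g_c$. Take $p_a=p$ on the weighted coordinates, of which there are at most $d$, and $p_a=\infty$ on the others. This gives
$$\mathbb E|U_J|\le Cn^{-c/2}\,\Theta_{c,n}(\infty). \tag{15}$$
The terms with $c<d$ vanish by degeneracy. For $c\ge d$,
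$$n^{d/2}\,\mathbb E|U_J|\le C\sum_{0\le r<n}\Big(\frac{r+1}n\Big)^{(c-d)/2}(r+1)^{d/2-1}\tau(r).$$
By (1), this is bounded for $c=d$. By dominated convergence, it tends to zero for $c>d$. Since $\bar W\to0$ in probability,
$$n^{d/2}V_n(h)=\binom md n^{d/2}V_n(h_d)+o_{\mathbb P}(1),\qquad n^{d/2}B_{1,n}(h)=n^{d/2}B_{1,n}(h_d)+o_{\mathbb P}(1). \tag{16}$$

Let $B'_{1,n}$ be computed from $W'$. For $h^\varepsilon$, the three statistics $n^{d/2}V_n$, $n^{d/2}B_{1,n}$ and $n^{d/2}B'_{1,n}$ are the values of one polynomial at the three vectors of Lemma 5. They converge jointly to independent copies of a polynomial $V^\varepsilon$, of degree at most $d$, in the family $G$.

Lemma 5 also gives joint convergence of the unweighted statistics for two values $\varepsilon$ and $\varepsilon'$. By Fatou's lemma and Lemma 6,
$$\mathbb E|V^\varepsilon-V^{\varepsilon'}|\le\delta(\varepsilon)+\delta(\varepsilon').$$
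Thus $V^\varepsilon$ has an $L^1$ limit $V^0$ as $\varepsilon\to0$. Put $V=\binom mdV^0$. The bound in Lemma 6 is uniform in $n$, so with (16) we obtain
$$n^{d/2}\Big(V_n(h),\ \binom mdB_{1,n}(h),\ \binom mdB'_{1,n}(h)\Big)\Rightarrow(V,V',V''), \tag{17}$$
where the three limits are independent and identically distributed. This proves part 1.

Let $\chi$ be bounded and continuous. The two bootstrap replicates are conditionally independent given the data. By (17), the conditional expectation of $\chi\big(\binom mdn^{d/2}B_{1,n}(h)\big)$ has mean tending to $\mathbb E\chi(V)$ and second moment tending to $(\mathbb E\chi(V))^2$. It therefore converges in probability to $\mathbb E\chi(V)$. Applying this to a countable convergence-determining family, and passing to almost surely convergent subsequences, proves part 2.

For part 3 we use two facts. The sum of the Wiener chaoses of orders at most $d$ is closed under convergence in probability [14, Theorem 6.12]. Every nonconstant element of it has a density [22]. So a nonconstant $V$ has a density, and its distribution function $F$ is continuous.

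Let $F_n^*$ be the conditional bootstrap distribution function. Part 2 and Pólya's theorem give $\sup_x|F_n^*(x)-F(x)|\to0$ in probability. With $S_n=n^{d/2}V_n(h)$, both $F_n^*(S_n-)$ and $F_n^*(S_n)$ converge weakly to the uniform law. The statement about the level follows from
$$\{F_n^*(S_n-)>1-\alpha\}\subset\{S_n>q_n\}\subset\{F_n^*(S_n)\ge1-\alpha\}.\qquad∎$$

### B.3 Proof of Theorem 2

Neither (14) nor (15) uses degeneracy or a mixing rate. For $|J|\ge2$, they give
$$\mathbb E|U_J|\le Cn^{-1}\sum_{0\le r<n}\tau(r)\to0,$$
with or without multipliers. The ergodic theorem gives $V_n(h_1)\to0$. Hence $V_n(h)\to h_0$ in probability.

For $|J|\le1$, the variable $U_J$ is bounded in $L^1$. In (14) it is multiplied by a positive power of $\bar W$, because $d\ge2$. Hence $B_{1,n}(h)\to0$ in probability.

By Markov's inequality, the conditional probability of $\{|B_{1,n}(h)|>\varepsilon\}$ tends to zero in probability for each $\varepsilon>0$. So $n^{-d/2}q_n\to0$ in probability, which gives the statement about power. ∎

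### B.4 Proof of Theorem 3

We verify the construction of Section 5.

*The partition exists.* For $r\ge1$, we have $r<T_k$ exactly when $\theta(r)\ge4^{1-k}$. Therefore
$$\sum_k4^{-k}T_k^{d/2}\ge\sum_{r\ge1}r^{d/2-1}\sum_{k:\,4^{1-k}\le\theta(r)}4^{-k}\ge\frac1{16}\sum_{r\ge1}r^{d/2-1}\min\{\theta(r),1\}=\infty.$$

*The mixing rate.* Replace all innovations with time index at most $0$ by independent copies. This gives a copy $Z^*$ of the process that is independent of $\mathcal F_0$. For $t\ge r$, digit $k$ can change only if $T_k>r$. Hence
$$|Z_t-Z_t^*|\le2\sum_{k:\,4^{1-k}\le\theta(r)}4^{-k}\le\theta(r),$$
and so $\tau(r)\le\theta(r)$.

*The core.* If two points $z,z'$ of the Cantor set first differ in digit $k$, then $|z-z'|\ge\frac43\,4^{-k}$. It follows that
$$\sum_j4^{-j}|s_j(z)-s_j(z')|\le\tfrac83\,4^{-k}\le2|z-z'|.$$
The bound by $2|z-z'|$ survives the extension to $\mathbb R$, and $|s_j|\le1$. Thus $h$ is bounded and $2$-Lipschitz. It is canonical because each digit has mean zero. For $d=2$ it is a positive combination of positive definite kernels.

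*Divergence.* We have
$$n^{d/2}V_n(h)=\sum_{j\ge1}A_{j,n},\qquad A_{j,n}=\sum_{k\in\mathcal K_j}4^{-k}\Big(n^{-1/2}\sum_{t\in N}\sigma_{k,t}\Big)^d.$$
The variables $A_{j,n}$ are independent across $j$.

Fix $j$. The stationary sequence $(\epsilon_t^j,(\sigma_{k,t})_{k\in\mathcal K_j})$ is centred, square integrable and finitely dependent. Its normalized sums converge to a Gaussian vector $(G_0,(G_k)_{k\in\mathcal K_j})$. Here $G_0$ is standard normal, and
$$\mathbb E\,G_kG_0=\mathbb E|\epsilon_1^j+\dots+\epsilon_{T_k}^j|=\sqrt{2T_k/\pi}.$$
So $A_{j,n}$ converges weakly to $A_j=\sum_{k\in\mathcal K_j}4^{-k}G_k^d$.

Condition on the residuals $G_k-\sqrt{2T_k/\pi}\,G_0$, which are independent of $G_0$. For any $x$, the variable $A_j-x$ is then a polynomial of degree $d$ in $G_0$. By (4), its leading coefficient is at least $j$. It can have absolute value at most $M$ only within distance $(M/j)^{1/d}$ of one of its $d$ complex roots. Hence
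$$\sup_x\mathbb P(|A_j-x|\le M)\le d\,(M/j)^{1/d}.$$
In particular $A_j$ has no atoms, so the distribution functions of $A_{j,n}$ converge uniformly. Conditioning on all the other summands gives
$$\limsup_n\mathbb P\big(|n^{d/2}V_n(h)|\le M\big)\le d\,(M/j)^{1/d}.$$
Since $j$ is arbitrary, $|n^{d/2}V_n(h)|\to\infty$ in probability.

*Failure of the test.* Use the multipliers (3), with $l_n\ge1$. Given the data, the sums $n^{-1/2}\sum_tW_t\sigma_{k,t}$ and $n^{-1/2}\sum_t\tilde W_t\sigma_{k,t}$ are centred Gaussian. Their variances are at most $4\sum_{r\in\mathbb Z}e^{-|r|/l_n}\le Cl_n$. The conditional mean of $|n^{d/2}B_n(h)|$ is therefore at most $Cl_n^{d/2}$. By Markov's inequality, $|q_n|\le C_\alpha l_n^{d/2}$.

Choose constants $M_n\to\infty$ with $\mathbb P(|n^{d/2}V_n(h)|\le M_n)\to0$. Take any admissible $l_n$ with $C_\alpha l_n^{d/2}\le M_n$ for all large $n$. With probability tending to one, the test then rejects exactly when $V_n(h)>0$.

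For even $d$ the statistic is nonnegative, so the rejection probability tends to $1$. For odd $d$, changing the signs of all innovations shows that its law is symmetric, so the rejection probability tends to $1/2$. ∎
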